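# A NEARLY LINEAR TIME ITERATION FOR AUGMENTED SYSTEMS OF STOKES TYPE WITH ARBITRARY VISCOSITY IN GRADIENT FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Schur complement preconditioner for the equations $-\operatorname{div}(\nu\nabla u)+\sigma u+\nabla p=f$, $\operatorname{div}u=g$ with no-slip boundary. They are discretized by MINI or Bernardi–Raugel elements on a quasi-uniform mesh of any bounded polyhedral domain. The coefficients $\nu>0$ and $\sigma\ge0$ are arbitrary constants on each element. With this preconditioner, the convergence factor of the SSOR-like method is bounded below one in terms of the dimension and the mesh regularity alone. The construction is randomized, and the system is solved in a nearly linear number of arithmetic operations, independently of the coefficients and the domain. We also show that pressure mass matrices and graph Laplacians cannot give such a preconditioner, and that the same operation count for the symmetric-gradient form would solve dense systems with entries $0,\pm1$ in nearly quadratic time.

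AMS Mathematics Subject Classification: 65F08, 65F10, 65N22, 65Y20.

Key words and phrases: Augmented system, SSOR-like method, variable viscosity, Schur complement, graph Laplacian.

## 1. Introduction

Consider the augmented system

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n$. Write $S=B^TA^{-1}B$. Slow incompressible flow is a principal source of such systems.

Relaxation methods for (1.1) include the SOR-like method [1], the GSOR method [2], the MSSOR method [3], and the SSOR-like method of Liang, Dai and Wang [4]. Variants with still more parameters are compared in [5]. All of them need a matrix $Q$ approximating $S$, and their best convergence factors are governed by the condition number of $Q^{-1}S$. The experiments in [4] take $Q=B^T\hat A^{-1}B$, with $\hat A$ the diagonal or tridiagonal part of $A$, and the iteration counts grow as the mesh is refined. The decisive question is whether one can find a $Q$ that is both uniformly accurate and cheap to invert.

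For scalar diffusion, graph Laplacian solvers run in nearly linear time for all domains and all positive scalar coefficients [6, 7, 8]. The results for Stokes systems are more restricted. A weighted mass matrix is robust for a viscosity jump across a fixed interface, with constants depending on the subdomains [9]. Weighted BFBT preconditioners work well in experiments with many inclusions [10]. Spectral coarse spaces give contrast-independent bounds, but their dimension depends on the coefficients [11]. For constant viscosity in complicated domains, recent preconditioners use a pressure Laplacian, alone or together with a mass matrix [12, 13, 14, 15].

We remove the dependence on the domain and on the coefficients together, for the viscous form $\int\nu\nabla u:\nabla v$ and two standard elements on quasi-uniform meshes. No bound on the contrast and no condition on the arrangement of the coefficients is needed. We know of no earlier nearly linear bound in this setting.

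The proof has two ingredients. First, an integration by parts moves the velocity–pressure coupling onto a fraction $O(2^{-j})$ of the elements. The error has norm $O(2^j)$ whatever the viscosity, because the weights $\nu$ and $\nu^{-1}$ cancel locally. Second, a symmetric two-step iteration halves a suitable measure of error at twice the cost, and loses no constant factor. The resulting W-cycle therefore does about the same work on every level.

Section 2 defines the iteration. Section 3 applies it to the Stokes system and proves the main result, Theorem 3.1. Section 4 derives the convergence factor and the operation count. Section 5 gives two examples that delimit the result.

## 2. The multilevel symmetric iteration

In this section $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

**Definition 2.1.** Let $\theta\ge0$. A matrix $P$ is a *$\theta$-inverse* of $G$ if, for every $b$, the vectors $z=Pb$ and $r=b-Gz$ satisfy

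$$\|r\|^2\le\theta\,r^Tz,\qquad\text{equivalently}\qquad\Big\|r-\frac\theta2z\Big\|\le\frac\theta2\|z\|.\tag{2.1}$$

This is the limiting case of the relative error criterion of Solodov and Svaiter [16]. Lemma 2.2 below averages two of their extragradient steps. Evaluating different parts of an operator at different frequencies is the idea of sliding methods [17, 18]. Here the number of levels is unbounded, so the exact constants in the next two lemmas are essential.

**Lemma 2.1.** *If $P$ is a $\theta$-inverse of $G$ and $\|E\|\le\delta$, then $P$ is a $(\theta+2\delta)$-inverse of $G-\delta I+E$.*

*Proof.* The new residual is $r'=r+\delta z-Ez$. Hence $\|r'-(\theta/2+\delta)z\|\le(\theta/2+\delta)\|z\|$. □

**Lemma 2.2.** *Let $G+G^T\succeq0$, and let $P$ be a $\theta$-inverse of $G$ with $\theta>0$. Then*

$$\Phi(P,G,\theta)=P+\theta^{-1}(I-PG)(I-GP)\tag{2.2}$$

*is a $(\theta/2)$-inverse of $G$. It can be applied with two products by $P$ and two by $G$.*

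*Proof.* Given $b$, compute

$$z_1=Pb,\qquad r_1=b-Gz_1,\qquad w=\frac2\theta r_1,\qquad z_2=w+P(b-Gw).$$

Then $z=(z_1+z_2)/2$ equals $\Phi(P,G,\theta)b$. Its residual is $r=(r_1+r_2)/2$, where $r_2=b-Gz_2$. Applying (2.1) to $b$ and to $b-Gw$ gives

$$\|r_1\|^2\le\theta r_1^Tz_1,\qquad\|r_2\|^2\le\theta r_2^T(z_2-w)=\theta r_2^Tz_2-2r_1^Tr_2.$$

Adding these inequalities, we get

$$4\|r\|^2\le\theta(r_1^Tz_1+r_2^Tz_2)=2\theta r^Tz+\frac\theta2(r_1-r_2)^T(z_1-z_2).$$

The last term is nonpositive, since $r_1-r_2=-G(z_1-z_2)$. □

Now let $I_0\supset I_1\supset\dots\supset I_J=\emptyset$ be index sets, with $I_0$ containing all indices. Suppose that

$$F_j=\begin{pmatrix}0&T_j\\-T_j^T&0\end{pmatrix}\ \text{ vanishes outside } I_j\times I_j,\qquad\|T_j-T_{j+1}\|\le\delta_j,\tag{2.3}$$

where $\delta_j>0$. Set

$$t_j=1+\sum_{i<j}\delta_i,\qquad G_j=t_jI+F_j,\qquad\theta_J=0,\qquad\theta_j=\tfrac12\theta_{j+1}+\delta_j.$$

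The multilevel iteration is

$$P_J=t_J^{-1}I,\qquad P_j=\Phi(P_{j+1},G_j,2\theta_j),\quad j=J-1,\dots,0.\tag{2.4}$$

Let $s\ge0$ be the least integer with $2^{-s}\theta_0\le1/2$. Starting from $P_0$, apply (2.2) another $s$ times, with the matrix $G_0$ and the parameters $\theta_0,\theta_0/2,\dots$. Call the result $P$, and let $Z$ be its lower right block.

**Theorem 2.1.** *Assume (2.3), and suppose that a product by $F_j$ on the coordinates $I_j$ costs at most $c_j$ operations, where $c_j\ge|I_j|+1$. Then $Z$ is symmetric and*

$$\tfrac49(I+T_0^TT_0)^{-1}\preceq Z\preceq6(I+T_0^TT_0)^{-1}.\tag{2.5}$$

*The cost of a product by $Z$ is*

$$O\Big(\Big(1+\sum_{j<J}2^{-j}\delta_j\Big)\sum_{j<J}2^jc_j\Big).\tag{2.6}$$

*Proof.* We have $P_J=G_J^{-1}$ and $G_j=G_{j+1}-\delta_jI+(F_j-F_{j+1})$. By Lemmas 2.1 and 2.2 and downward induction, $P_j$ is a $\theta_j$-inverse of $G_j$. Thus $P$ is a $\theta$-inverse of $G_0$ for some $\theta\le1/2$.

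Let $z=Pb$, $r=b-G_0z$ and $z^*=G_0^{-1}b$. From (2.1), $\|r\|\le\|z\|/2$ and $0\le r^Tz\le\|z\|^2/2$. Since $F_0$ is skew-symmetric,

$$b^TPb=\|z\|^2+r^Tz,\qquad b^TG_0^{-1}b=\|z^*\|^2,\qquad\|z^*-z\|=\|G_0^{-1}r\|\le\tfrac12\|z\|.$$

Therefore $\frac49b^TG_0^{-1}b\le b^TPb\le6\,b^TG_0^{-1}b$.

Put $\Sigma=\operatorname{diag}(I,-I)$. Then $G_j^T=\Sigma G_j\Sigma$, and (2.2) preserves the property $P^T=\Sigma P\Sigma$. So $Z$ is symmetric. The lower right block of $G_0^{-1}$ is $(I+T_0^TT_0)^{-1}$, and (2.5) follows.

By induction, $P_j$ does not couple $I_j$ with its complement. On the complement it is a scalar, which can be computed beforehand. The cost $W_j$ of applying $P_j$ on $I_j$ thus satisfies $W_j\le2W_{j+1}+O(c_j)$, with $W_J=0$. The last $s$ steps multiply the cost by $O(2^s)=O(1+\theta_0)$. Finally, $\theta_0=\sum_{j<J}2^{-j}\delta_j$. □

## 3. The analysis for the Stokes system

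Let $d\ge2$, and let $\mathcal T$ be a conforming mesh of $N\ge2$ simplices in $\mathbb R^d$. The interior $\Omega$ of their union is assumed connected. The mesh is *quasi-uniform*: every simplex has diameter at most $h$ and contains a ball of radius $\gamma h$. On each $K\in\mathcal T$, let $\nu=\nu_K>0$ and $\sigma=\sigma_K\ge0$ be arbitrary constants. Define

$$a(u,v)=\int_\Omega(\nu\nabla u:\nabla v+\sigma u\cdot v),\qquad b(v,p)=-\int_\Omega p\operatorname{div}v.\tag{3.1}$$

Let $V_1$ be the space of continuous piecewise linear vector fields vanishing on $\partial\Omega$. The *bubble* of a simplex or a face is the product of the barycentric coordinates of its vertices. We use either of the following elements.

* **MINI** [19]. The velocity space is $V_1$ enlarged by the simplex bubbles in each component. The pressures are continuous and piecewise linear.
* **Bernardi–Raugel** [20]. The velocity space is $V_1$ enlarged by the bubble of each interior face times its unit normal. The pressures are piecewise constant.

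One pressure value is fixed to zero, and $A$ and $B$ are the matrices of the forms (3.1). Rescaling the coordinates multiplies $A$ and $B$ by constants and replaces $\sigma$ by $h^2\sigma$. We may therefore take $h=1$.

The positive constants $c,C$ depend only on $d$ and $\gamma$. We write $X\simeq Y$ for $cY\preceq X\preceq CY$. The notation $\tilde O$ hides such a constant and a fixed power of $\log N$. Costs count exact operations on real numbers, including comparisons and square roots.

A *grounded Laplacian* is the Laplacian of a connected weighted graph with the row and column of one vertex, the ground, deleted. It is positive definite.

Put $\eta_K=\nu_K+\sigma_K$. For an interior face $e=K\cap K'$, put $\eta_e=\max(\eta_K,\eta_{K'})$ and let $[p]_e$ be the jump of $p$. Define

$$|p|_*^2=\sum_K\eta_K^{-1}\|\nabla p\|_{L^2(K)}^2\quad\text{(MINI)},\qquad|p|_*^2=\sum_e\eta_e^{-1}[p]_e^2\quad\text{(Bernardi–Raugel)}.$$

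Let $B_1$ consist of the rows of $B$ that belong to $V_1$.

**Lemma 3.1.** *One can assemble in $O(N)$ operations a positive diagonal matrix $D$ and grounded Laplacians $H_u,H_p$ with $O(N)$ edges such that $p^TH_pp\simeq|p|_*^2$ and*

$$A\simeq\operatorname{diag}(H_u,D),\qquad S\simeq H_p+B_1^TH_u^{-1}B_1.\tag{3.2}$$

*In particular, $B$ has full column rank.*

*Proof.* Write a velocity as $v=v_1+\sum_ic_i\psi_i$, where $v_1\in V_1$ and the $\psi_i$ are the bubble fields. Equivalence of norms on the local polynomial space gives

$$\|\nabla v\|_{L^2(K)}^2\simeq\|\nabla v_1\|_{L^2(K)}^2+\sum c_i^2,\qquad\|v\|_{L^2(K)}^2\simeq\|v_1\|_{L^2(K)}^2+\sum c_i^2,$$

where the sums run over the bubbles that are nonzero on $K$. With $z,z'$ ranging over the vertices of $K$, we also have

$$\|\nabla v_1\|_{L^2(K)}^2\simeq\sum_{z,z'}|v_1(z)-v_1(z')|^2,\qquad\|v_1\|_{L^2(K)}^2\simeq\sum_z|v_1(z)|^2.$$

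Multiply by $\nu_K$ and $\sigma_K$, respectively, and sum over $K$. The vertex terms define $H_u$, with all boundary values identified with the ground. The bubble terms are equivalent to the diagonal form $D$ with entries $\eta_K$ or $\eta_e$. This proves the first relation in (3.2).

It follows that $S\simeq B_1^TH_u^{-1}B_1+B_2^TD^{-1}B_2$, where $B_2$ holds the bubble rows. Integration by parts gives $|b(\psi_i,p)|\simeq|\partial_lp|_K|$ for a simplex bubble in direction $l$, and $|b(\psi_i,p)|\simeq|[p]_e|$ for a face bubble. Hence $p^TB_2^TD^{-1}B_2p\simeq|p|_*^2$.

For Bernardi–Raugel elements, $|p|_*^2$ is already a Laplacian form. For MINI elements it is equivalent to one, by the formula for vertex differences above. In both cases the graph is connected because $\Omega$ is. This defines $H_p$. □

The next lemma uses the classical null Lagrangian $\operatorname{div}\xi\operatorname{div}v-\operatorname{tr}(\nabla\xi\nabla v)$. It is here that the coefficients drop out.

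**Lemma 3.2.** *Let $\xi$ be a continuous piecewise linear vector field on $\overline\Omega$. For $v\in V_1$ put*

$$X_\xi v=\frac1{d-1}\big(\xi\operatorname{div}v-(\xi\cdot\nabla)v\big).$$

*Then $X_\xi v\in H_0(\operatorname{div};\Omega)$, and $\operatorname{div}X_\xi v=\operatorname{div}v$ on every simplex where $\nabla\xi=I$. Moreover, every discrete pressure $p$ satisfies*

$$|b(X_\xi v,p)|\le C\|\xi\|_\infty\,a(v,v)^{1/2}\,|p|_*.\tag{3.3}$$

*Proof.* Choose orthonormal coordinates in which a given face is normal to the last axis. On that face,

$$(d-1)(X_\xi v)_d=\sum_{l<d}(\xi_d\,\partial_lv_l-\xi_l\,\partial_lv_d).$$

Only tangential derivatives occur. So the normal component is continuous across interior faces and vanishes on boundary faces. Inside a simplex,

$$(d-1)\operatorname{div}X_\xi v=\operatorname{div}\xi\operatorname{div}v-\operatorname{tr}(\nabla\xi\nabla v).$$

The right side equals $(d-1)\operatorname{div}v$ when $\nabla\xi=I$.

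For MINI elements, integration by parts gives

$$|b(X_\xi v,p)|=\Big|\int_\Omega X_\xi v\cdot\nabla p\Big|\le C\|\xi\|_\infty\sum_K\|\nabla v\|_{L^2(K)}\|\nabla p\|_{L^2(K)}.$$

For Bernardi–Raugel elements, evaluate the normal component on $e$ from an adjacent simplex $K(e)$ with $\eta_{K(e)}=\eta_e$. This gives

$$|b(X_\xi v,p)|\le C\|\xi\|_\infty\sum_e\|\nabla v\|_{L^2(K(e))}\,|[p]_e|.$$

The inverse inequality $\|\nabla v\|_{L^2(K)}\le C\|v\|_{L^2(K)}$ shows that $\sum_K\eta_K\|\nabla v\|_{L^2(K)}^2\le Ca(v,v)$. In both cases, (3.3) now follows from the Cauchy–Schwarz inequality with weights $\eta$ and $\eta^{-1}$. □

**Remark 3.1.** Taking $\xi=x-x_0$ with $x_0\in\Omega$ yields

$$cH_p\preceq S\preceq C(\operatorname{diam}\Omega/h)^2H_p.\tag{3.4}$$

Also $B^T\operatorname{diag}(A)^{-1}B\simeq H_p$. Indeed, the bubble rows contribute a form equivalent to $H_p$. A row at a vertex $z$ is a bounded combination of the adjacent pressure gradients or jumps, and its diagonal entry in $A$ is equivalent to $\sum_{K\ni z}\eta_K$. So these rows contribute at most $CH_p$. The diagonal choice of $Q$ in [4] thus has a bound independent of the coefficients, though not of the mesh size.

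Let $J$ be the least integer with $2^J>dN$. Let $I_0$ index the unknowns of $V_1$ together with the pressure unknowns.

**Lemma 3.3.** *In $\tilde O(N)$ operations one can construct sets $I_0\supset\dots\supset I_J=\emptyset$ and matrices $B^{(0)}=B_1,B^{(1)},\dots,B^{(J)}=0$ with the following properties. The matrix $B^{(j)}$ involves only unknowns in $I_j$. Both $|I_j|$ and the number of nonzero entries of $B^{(j)}$ are at most $CN2^{-j}$. Finally,*

$$|v^T(B^{(j)}-B^{(j+1)})p|\le C2^j(v^TH_uv)^{1/2}(p^TH_pp)^{1/2}.\tag{3.5}$$

*Proof.* Call an integer $t$ an *$l$-crossing* of $K$ if one vertex of $K$ has $l$th coordinate less than $t$ and another has $l$th coordinate at least $t$. Since $\operatorname{diam}K\le1$, there is at most one $l$-crossing of $K$.

Choose the binary digits of an integer $s_l$ successively, starting with the lowest. At each step take the residue class that contains fewer $l$-crossings, counted over all simplices. Then, for each $j\le J$, at most $N2^{-j}$ simplices have an $l$-crossing congruent to $s_l$ modulo $2^j$.

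For $j\ge1$, let $\mathcal T_j$ consist of the simplices that have such a crossing for some $l$. Put $\mathcal T_0=\mathcal T$. These sets are nested, $|\mathcal T_j|\le dN2^{-j}$, and $\mathcal T_J=\emptyset$. Let $I_j$ consist of the unknowns whose basis functions are nonzero on some simplex of $\mathcal T_j$.

Put $\xi_0=0$. For $j\ge1$, let $\xi_j$ be the piecewise linear field with vertex values

$$\xi_j(z)_l=(z_l-s_l)\bmod2^j\ \in[0,2^j).$$

Then $\|\xi_j\|_\infty\le\sqrt d\,2^j$, and $\nabla\xi_j=I$ on every simplex outside $\mathcal T_j$. Define $B^{(j)}$ by

$$v^TB^{(j)}p=-\int_\Omega p\operatorname{div}(v-X_{\xi_j}v).$$

By Lemma 3.2 the integrand vanishes outside $\mathcal T_j$, and (3.3) gives (3.5).

After a translation all coordinates lie in $[0,N]$, so the crossings can be found by bisection. The remaining work is $O(NJ)$. □

To combine Lemma 3.3 with Theorem 2.1, we need factorizations that respect the sets $I_j$. We use the approximate partial Cholesky factorization of Durfee, Kyng, Peebles, Rao and Sachdeva, which extends [8], followed by spectral sparsification.

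**Lemma 3.4** ([21, 22]). *Let $H$ be the Laplacian of a connected graph with $E$ positively weighted edges. Let $I$ be a nonempty set of vertices, and let $0<\tau,\pi\le1/2$. With probability at least $1-\pi$, a randomized algorithm returns in $O(E\tau^{-2}\lambda)$ operations sparse matrices $U$ and $H'$ with*

$$e^{-\tau}H\preceq U^TU+H'\preceq e^\tau H.$$

*Here $\lambda$ is a fixed power of $\log(2E/(\tau\pi))$, and $H'$ is a Laplacian on $I$ with $O(|I|\tau^{-2}\lambda)$ edges. The matrix $U$ has one row for each vertex outside $I$, and it is upper trapezoidal in an ordering that lists those vertices first. The bounds do not depend on the weights.*

**Theorem 3.1.** *Consider (3.1) with MINI or Bernardi–Raugel elements on a quasi-uniform mesh, and with arbitrary $\nu_K>0$ and $\sigma_K\ge0$. With probability at least $1-1/N$, a randomized algorithm constructs in $\tilde O(N)$ operations representations of symmetric positive definite matrices $\hat A$ and $Q$ such that*

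$$\hat A\simeq A,\qquad Q\simeq B^TA^{-1}B.$$

*A product by $\hat A^{-1}$ or $Q^{-1}$ costs $\tilde O(N)$ operations. All constants depend only on $d$ and $\gamma$.*

*Proof.* Let $H$ be $H_u$ or $H_p$, with its ground restored. Apply Lemma 3.4 at most $J$ times in succession, with $\tau=1/(2J)$ and $\pi=1/(2JN)$. At step $j=0,\dots,J-1$, retain the ground and the unknowns in $I_{j+1}$, and pass $H'$ to the next step. Its graph is connected, since $H'$ is spectrally equivalent to a Schur complement of a connected Laplacian. The input of step $j$ has $\tilde O(N2^{-j})$ edges, so the step costs $\tilde O(N2^{-j})$.

Stack the matrices $U$ and delete the ground column. With probability at least $1-1/N$, this gives upper triangular matrices $R_u,R_p$ with

$$\tfrac12H_u\preceq R_u^TR_u\preceq2H_u,\qquad\tfrac12H_p\preceq R_p^TR_p\preceq2H_p.$$

In each factor the unknowns of $I_j$ come last. Their trailing diagonal block has $\tilde O(N2^{-j})$ nonzero entries.

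Define $T_j=R_u^{-T}B^{(j)}R_p^{-1}$. The trailing rows of the inverse of an upper triangular matrix consist of zeros followed by the inverse of its trailing block. Hence $T_j$ involves only unknowns in $I_j$. A product by $T_j$ or $T_j^T$ needs two trailing triangular solves and one sparse product. By (3.5), the hypotheses of Theorem 2.1 hold with

$$\delta_j=C2^j,\qquad c_j=\tilde O(N2^{-j}).$$

Since $J=O(\log N)$, the cost (2.6) is $\tilde O(N)$.

By (3.2), $S\simeq R_p^T(I+T_0^TT_0)R_p$. In view of (2.5), the matrices defined by

$$\hat A=\operatorname{diag}(R_u^TR_u,D),\qquad Q^{-1}=R_p^{-1}ZR_p^{-T}$$

have the stated properties. □

## 4. The convergence factor and the operation count

The SSOR-like method [4] splits the matrix in (1.1) as $\mathcal D-\mathcal L-\mathcal U$, where

$$\mathcal D=\begin{pmatrix}A&0\\0&Q\end{pmatrix},\quad\mathcal L=\begin{pmatrix}0&0\\B^T&\alpha Q\end{pmatrix},\quad\mathcal U=\begin{pmatrix}0&-B\\0&\beta Q\end{pmatrix},\quad\alpha+\beta=1.$$

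One step consists of a forward and a backward SOR sweep with parameter $\omega$. By [4, Theorem 2.1], each nonzero eigenvalue $\lambda\ne(1-\omega)^2$ of the iteration matrix satisfies

$$(1-\omega\alpha)(1-\omega\beta)(1-\lambda)\big(\lambda-(1-\omega)^2\big)=\mu\lambda\omega^2(2-\omega)^2\tag{4.1}$$

for some eigenvalue $\mu$ of $Q^{-1}S$.

Scale the matrix $Q$ of Theorem 3.1 so that these $\mu$ lie in $[1/4,\kappa/4]$, where $\kappa=\kappa(d,\gamma)>1$. We measure errors in the norm

$$\|(x,y)\|_E^2=x^TAx+y^TSy.$$

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, the following hold with probability at least $1-1/N$.*

*(1) With $\alpha=\beta=1/2$ and $\omega=2/(1+\sqrt\kappa)$, the SSOR-like iteration matrix has spectral radius at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This bound is independent of $N$, $\Omega$, $\nu$ and $\sigma$.*

*(2) For every right-hand side and every $0<\varepsilon\le1/2$, the system (1.1) can be solved to relative error $\varepsilon$ in $\|\cdot\|_E$ with $\tilde O(N\log(1/\varepsilon))$ operations, including the setup.*

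*Proof.* (1) These are the MSSOR parameters of [3]. Equation (4.1) becomes

$$\lambda^2-\big(1+(1-\omega)^2-4\mu\omega^2\big)\lambda+(1-\omega)^2=0.$$

We have $\omega^2\le4\mu\omega^2\le\kappa\omega^2=(2-\omega)^2$. So the middle coefficient has modulus at most $2(1-\omega)$, and both roots have modulus $1-\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

(2) To avoid exact solves with $A$, change the sign of the second block row and use MINRES. Relative to $\operatorname{diag}(A,S)$, the resulting symmetric matrix has eigenvalues in $\{1,(1\pm\sqrt5)/2\}$ [23]. By Theorem 3.1, its eigenvalues relative to $\operatorname{diag}(\hat A,Q)$ have moduli in $[c,C]$. MINRES with this preconditioner therefore reduces the preconditioned residual norm by a fixed factor every two steps. That norm is equivalent to the error in $\|\cdot\|_E$, and each step costs $\tilde O(N)$. □

## 5. Two examples

### 5.1. Mass matrices and pressure Laplacians do not suffice

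Regard $S$ and $Q$ as quadratic forms on piecewise constant pressures modulo constants. Consider preconditioners with

$$Q(|p|)\le Q(p)\quad\text{for all }p.\tag{5.1}$$

Every weighted graph Laplacian has this property, and so does every weighted mass form $\min_t\sum_Km_K(p_K-t)^2$. So does

$$Q(p)=\min_z\Big(\sum_Km_K(p_K-z_K)^2+\sum_{K,K'}w_{KK'}(z_K-z_{K'})^2\Big),\qquad m_K,w_{KK'}\ge0,$$

as one sees by replacing $z$ with $|z|$. This last form corresponds to adding a mass solve and a Laplacian solve.

**Theorem 5.1.** *Let $L\ge2$ be an integer. Triangulate $\Omega=(-L,L)^2$ by halving its unit squares, and use Bernardi–Raugel elements with $\sigma=0$. There is a viscosity with three values such that every $Q$ satisfying (5.1) has $\operatorname{cond}(Q^{-1}S)\ge cL^2$.*

*Proof.* Put $\nu=L^3$ on the plate $[-L+1,L-1]\times[0,1]$ and on the wall $[0,1]\times[-L,-1]$. Put $\nu=1$ on three gap squares: the two that join the ends of the plate to $\partial\Omega$, and $[0,1]\times[-1,0]$. Put $\nu=1/L$ elsewhere.

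Let $p=\operatorname{sgn}x_1$ for $x_2<0$, and $p=0$ for $x_2>0$. Then

$$-b(v,p)=\int_{-L}^L\operatorname{sgn}(x_1)\,v_2(x_1,0)\,dx_1-2\int_{-L}^0v_1(0,x_2)\,dx_2.$$

Suppose $a(v,v)=1$. The means of $v$ over two sides of a unit square differ by at most $C$ times the $L^2$ norm of $\nabla v$ on that square. So the side means along the plate differ by at most $C\sqrt L\,L^{-3/2}=C/L$. As the signs cancel, the plate contributes $O(1)$ to the first integral.

The wall meets $\partial\Omega$, so its side means are $O(1/L)$, and it contributes $O(1)$ to the second integral. Each gap square has a side on $\partial\Omega$ or on the wall, and also contributes $O(1)$. Thus

$$S(p)=\sup_v\frac{b(v,p)^2}{a(v,v)}\le C.$$

Next let $v\in V_1$ equal $(0,1)^T$ at the vertices of the plate and zero at all other vertices. Its gradient vanishes on the plate and the wall and is supported on $O(L)$ squares. Hence $a(v,v)\le C$, while $|b(v,|p|)|\ge2L-2$. Therefore $S(|p|)\ge cL^2$, and

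$$\operatorname{cond}(Q^{-1}S)\ge\frac{S(|p|)}{Q(|p|)}\cdot\frac{Q(p)}{S(p)}\ge cL^2.\qquad\square$$

Thus the bound (3.4) has the best possible order within the class (5.1).

### 5.2. The symmetric-gradient form

The physical stress of a fluid with variable viscosity leads to the form

$$a_s(u,v)=\int_\Omega\nu\,\epsilon(u):\epsilon(v),\qquad\epsilon(v)=\tfrac12(\nabla v+\nabla v^T).\tag{5.2}$$

If a weighted Korn inequality $\int\nu|\nabla v|^2\le C_\nu\,a_s(v,v)$ holds on the velocity space, Theorems 3.1 and 4.1 carry over by spectral equivalence, with constants that also depend on $C_\nu$. For constant viscosity one may take $C_\nu=2$.

For arbitrary viscosity there is the following obstruction. It adapts to a fixed planar mesh the idea of encoding linear equations by trusses, due to Kyng and Zhang [24].

**Theorem 5.2.** *Let $M\in\{0,\pm1\}^{k\times k}$ be nonsingular, let $q\in\mathbb R^k$, and let $\Lambda\ge1$. In $O(k^2)$ operations one can assemble a MINI system (1.1) for the form (5.2), with $\nu\in\{1,\Lambda\}$, on a quasi-uniform mesh of a rectangle with $O(k^2)$ triangles. From any solution with relative error $\varepsilon$ in $\|\cdot\|_E$ one can read off a vector $w$ with*

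$$\|Mw-q\|\le C\big(k^4\Lambda^{-1/2}\|M^{-1}\|+k^2\varepsilon\big)\|q\|.\tag{5.3}$$

*The constant $C$ and the mesh regularity are absolute.*

*Proof.* Take $\Omega=(0,3k)\times(0,3k+1)$, and cut each unit square along the direction $(1,1)$. Inside each resulting triangle, erect on each side an isosceles triangle with a small fixed base angle, called an *ear*. Join the three apexes. This divides the triangle into three ears and four other triangles, and defines the mesh.

We select certain lattice edges, called *bars*.

* On each line $x_1=l$, $1\le l<3k$, select all edges between heights $1$ and $3k$. If $l\not\equiv1\pmod3$, also select the edge between heights $0$ and $1$.
* For each $i\le k$, select a path of $3k$ steps starting at $(0,2i)$, each step being $(1,0)$ or $(1,1)$. Exactly one step of the $j$th triple is diagonal. It is the first if $M_{ij}=1$, the second if $M_{ij}=-1$, and the third if $M_{ij}=0$.

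The paths are disjoint, and they begin and end on $\partial\Omega$. For each bar choose one ear based on it, and call that ear *stiff*. Put $\nu=\Lambda$ on the stiff ears and $\nu=1$ elsewhere.

Let $\mathcal E=\operatorname{diag}(q_i,0)$ on the stiff ear of the first horizontal bar of path $i$, and $\mathcal E=0$ on all other triangles. Take the load $f(v)=\int\nu\,\mathcal E:\epsilon(v)$ and $g=0$. The discrete velocity $u$ then minimizes

$$\Psi(v)=\int_\Omega\nu\,|\epsilon(v)-\mathcal E|^2\qquad\text{subject to }B^Tv=0.$$

For any discrete velocity $v$, put $w_j(v)=v_2(3j-2,1)$. The *elongation* of a bar from $z$ to $z'$ is $(v(z')-v(z))\cdot(z'-z)$. It equals $(z'-z)^T\bar\epsilon\,(z'-z)$, where $\bar\epsilon$ is the mean of $\epsilon(v)$ on the stiff ear. Replacing $\bar\epsilon$ by $\mathcal E$ defines the *prescribed* elongation. The differences between actual and prescribed elongations have sum of squares at most $C\Psi(v)/\Lambda$.

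Sum the elongations along path $i$. The increments of $v_1$ cancel, leaving the increments of $v_2$ over the diagonal steps. At a path vertex on the line $x_1=l$, the value of $v_2$ is the sum of the elongations of the vertical bars below it, plus $w_j(v)$ if $l=3j-2$. Hence $(Mw(v)-q)_i$ is a signed sum of $O(k^2)$ of the above differences, each occurring at most twice. Consequently

$$\|Mw(v)-q\|\le Ck^2\Lambda^{-1/2}\Psi(v)^{1/2}.\tag{5.4}$$

To bound $\Psi(u)$, let $w^*=M^{-1}q$ and define $v^*\in V_1$ as follows. Set $v_2^*=w_j^*$ at the interior lattice points of the line $x_1=3j-2$, and $v_2^*=0$ at the other lattice points. Determine $v_1^*$ along each path from the prescribed elongations, starting from zero. It ends at zero because $Mw^*=q$.

Choose the value at the apex of each stiff ear so that $\epsilon(v^*)=\mathcal E$ there. This is possible because the base has the prescribed elongation and the apex belongs to no other ear. Set all remaining values to zero. Then $\|v^*\|_{H^1}\le Ck^2\|w^*\|$.

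The two slanted sides of each ear belong to triangles that are not ears. So, for a discrete pressure, $\|\nabla p\|_{L^2(\Omega)}$ is at most $C$ times the same norm over those triangles. Their bubbles $\psi$ therefore satisfy

$$\sup_\psi\frac{b(\psi,p)}{\|\psi\|_{H^1}}\ge c\|\nabla p\|_{L^2(\Omega)}.$$

Since $|b(v^*,p)|\le\|v^*\|_{L^2}\|\nabla p\|_{L^2}$, some combination $\psi$ of these bubbles has $B^T(v^*+\psi)=0$ and $\|\psi\|_{H^1}\le C\|v^*\|_{L^2}$. The stiff ears contribute nothing to $\Psi(v^*+\psi)$. Thus $\Psi(u)^{1/2}\le Ck^2\|w^*\|$.

Since $g=0$, the exact solution has $E$-norm $(f^TA^{-1}f)^{1/2}\le C\Lambda^{1/2}\|q\|$. The computed velocity $\tilde u$ therefore satisfies

$$\Psi(\tilde u)^{1/2}\le Ck^2\|M^{-1}\|\,\|q\|+C\varepsilon\Lambda^{1/2}\|q\|.$$

Now (5.4) gives (5.3) with $w=w(\tilde u)$. □

Cramer's rule gives $\|M^{-1}\|\le k^{2k}$, so $\Lambda$ can be chosen in advance. If Theorem 4.1(2) held for (5.2) with arbitrary viscosity, every such dense system could be solved to relative residual $\delta\le1/2$ in $\tilde O(k^2\log(1/\delta))$ operations. We know of no algorithm that does this. When $\|M^{-1}\|$ and $1/\delta$ are polynomial in $k$, a polynomial contrast $\Lambda$ is enough for the reduction.

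## 6. Conclusions

For Stokes–Brinkman systems in gradient form, discretized by MINI or Bernardi–Raugel elements on quasi-uniform meshes, a uniformly accurate matrix $Q$ can be built and inverted in nearly linear time. The SSOR-like method then converges at a rate independent of the mesh size, the domain and the coefficients. Mass matrices and pressure Laplacians cannot achieve this rate, and the same operation count for the symmetric-gradient form would give nearly quadratic algorithms for dense systems.

The analysis is in exact arithmetic. The logarithmic factors have not been optimized, and we report no numerical experiments. Rounding errors, strongly graded meshes and other discretizations remain to be studied.
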